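# A Complexity Dichotomy for Subspace-Constrained $\mathcal H_2$ Control of Linear Dynamic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical controllers built from input and output projections can be designed efficiently for every plant, because their constraint is always quadratically invariant. We determine which other structures admit efficient design. Fix a subspace of constant matrices in which the controller must take its values, and a strictly proper plant that some such controller stabilizes, all with rational coefficients. The performance and disturbance models form the input, and the controller may be any finite-order linear time-invariant system. If the subspace is quadratically invariant under the plant, the optimal $\mathcal H_2$ norm can be computed to any number of bits in polynomial time. We prove that in every other case it is NP-hard to approximate within a factor $2^{N^c}$, where $N$ is the binary input length and $c>0$. Consequently, unless P = NP, the projection constraints are the only such subspaces that are tractable for all plants.

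**Keywords:** Optimal Control, Quadratic Invariance, Hierarchical Control, Computational Complexity.

## I. Introduction

A controller for a large network has to be structured. It may be sparse, it may act on aggregated signals, or many subsystems may have to run the same control law. Xue and Chakrabortty [1] proposed the hierarchical structure $K=P_u^T\tilde KP_y$, in which coordinators aggregate measurements, run a small controller and broadcast the result. Its $\mathcal H_2$ design reduces to two Riccati equations whatever the plant is, but it gives up all feedback outside the projected channels. This raises two questions. Does any other structure have the same plant-independent tractability? And for a given plant, which structures can be designed efficiently, even approximately?

The main sufficient condition is quadratic invariance (QI), due to Rotkowitz and Lall [2] and extended by Sabău and Martins [3]. Lessard and Lall [4] proved that QI is necessary for convexity of the set of Youla parameters. That result does not exclude efficient algorithms in other variables, or convex surrogates such as those of [5] with a guaranteed approximation ratio. Further obstructions to convexification are studied in [6]. Hardness is known for a discrete form of Witsenhausen's problem [7] and for several static feedback problems [8]; see also [9] on output feedback stabilization. These results do not say whether a particular structure is hard for a particular plant when the controller order is free.

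In this paper we answer both questions for linear time-invariant controllers and constant subspace constraints. For each fixed subspace and each fixed plant that it can stabilize, with rational data, failure of QI makes the optimal cost NP-hard to approximate. The numbers of actuators and sensors stay fixed, and only the weights vary. The subspace need not be a sparsity pattern, so the result also covers identical, symmetric, overlapping and multi-layer controllers. It applies even when a single scalar transfer function is to be designed. The hard instances use dynamic weights that couple the subsystems and have binary-encoded coefficients. We do not claim strong NP-hardness.

Section II formulates the problem and Section III states the dichotomy. Section IV shows that every failure of QI exposes a product or a power of scalar controller coordinates. Section V states hardness for these scalar relations, and Section VI converts them into $\mathcal H_2$ problems. Section VII treats a consensus network, and Section VIII concludes.

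**Notation.** $|X|$ is the Frobenius norm, $j=\sqrt{-1}$, and $E_{il}$ is a matrix unit. The upper triangular and strictly upper triangular $d\times d$ matrices are denoted by $\mathfrak b$ and $\mathfrak n$. We write $h_H(K)=K(I-HK)^{-1}$. With $H_1=(I-HK_1)^{-1}H$, direct calculation gives

$$h_H(K_1+K)=h_H(K_1)+(I-K_1H)^{-1}h_{H_1}(K)(I-HK_1)^{-1},\tag{1}$$

$$h_{H'}=h_{H'-H}\circ h_H .\tag{2}$$

## II. Problem Formulation

Consider the continuous-time generalized plant

$$G=\begin{bmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{bmatrix}=\left[\begin{array}{c|cc}A&B_1&B_2\\\hline C_1&0&D_{12}\\C_2&D_{21}&0\end{array}\right]$$

with $n_u$ controls and $n_y$ measurements. We use the standard assumptions of [1], [10].

- **A1.** The triple $(A,B_2,C_2)$ is stabilizable and detectable.
- **A2.** $D_{12}$ and $D_{21}^T$ have full column rank.
- **A3.** Every imaginary-axis mode is controllable from $B_1$ and observable from $C_1$.
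- **A4.** The products $D_{12}^TC_1$ and $B_1D_{21}^T$ vanish.

Let $S\subseteq\mathbb R^{n_u\times n_y}$ be a subspace with a rational basis, and let $S_{\mathbb C}$ be its complexification. Let $\mathcal S$ be the set of proper real-rational transfer matrices with values in $S_{\mathbb C}$. The optimal cost is

$$J_*=\inf\left\{\|G_{11}+G_{12}\,h_{G_{22}}(K)\,G_{21}\|_{\mathcal H_2}:\ K\in\mathcal S\text{ stabilizes }G\right\}.$$

**Definition 2.1.** $S$ is *QI under* $G_{22}$ if $KG_{22}K\in\mathcal S$ for all $K\in\mathcal S$. It is *hierarchical* if $S=\{P_u^TXP_y:X\in\mathbb R^{r_u\times r_y}\}$ for some matrices $P_u,P_y$ of full row rank.

The clustering projections of [1] are the case in which $r_u=r_y$ and the rows have disjoint supports. We also use the term QI for a complex subspace $V$ and a constant matrix $H$. In that case polarization gives $K(HK)^i\in V$ for all $K\in V$ and $i\ge0$. Hence $h_H$ and its inverse $h_{-H}$ map $V$ into $V$ wherever they are defined.

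**Definition 2.2.** Fix $S$ and a strictly proper $G_{22}$ with rational coefficients. Assume that some strictly proper controller in $\mathcal S$ with rational coefficients stabilizes $G_{22}$. An instance of the problem $\Pi(S,G_{22})$ is a realization of $G$ that has rational entries, satisfies A1–A4, and has this $(2,2)$ block. Its binary length is $N$.

For a stable plant, the zero controller meets the assumption.

**Example 2.3.** Let $K=\operatorname{diag}(k_1,k_2)$ and $G_{22}=E_{21}/(s+1)$. Then

$$h_{G_{22}}(K)=\begin{bmatrix}k_1&0\\k_1k_2/(s+1)&k_2\end{bmatrix}.$$

A heavy weight on the lower left entry nearly prescribes the product $k_1k_2$. The two stations must then divide its unstable zeros between them, which is a combinatorial choice.

## III. Dichotomy by Quadratic Invariance

**Theorem 3.1.** Let $S$ and $G_{22}$ be as in Definition 2.2.

1. If $S$ is QI under $G_{22}$, then $J_*$ can be computed within $2^{-k}$ in time polynomial in $N$ and $k$.
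2. Otherwise there is $c>0$ such that it is NP-hard to compute a number in $[J_*,\,2^{N^c}J_*]$.

Part 1 is a complexity reading of [2], [3]. Part 2 is the new statement, and Sections IV–VI prove it. We use throughout that the roots of a polynomial with Gaussian rational coefficients can be approximated within $2^{-k}$ in time polynomial in $k$ and its length [11].

*Proof of part 1.* Fix a structured stabilizing controller $K_0$ and a doubly coprime factorization of $G_{22}$, both with rational coefficients. Let $M_r,M_l$ be the denominators. The stabilizing controllers are given by $h_{G_{22}}(K)=h_{G_{22}}(K_0)+M_r\Xi M_l$ with $\Xi$ stable [10]. By QI, $K\in\mathcal S$ if and only if $M_r\Xi M_l\in\mathcal S$.

Take a basis $\Xi_i$ of the solutions of this linear condition over the principal ideal domain $\mathbb Q[1/(s+1)]$. It has a left inverse over that ring. The stable solutions are therefore the sums $\sum q_i\Xi_i$ with $q_i$ stable. After vectorization the cost is $\|t+\Theta q\|_{\mathcal H_2}$. Here $t$ and $\Theta$ are stable, and A1–A4 give $\Theta$ full column rank on the extended imaginary axis.

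This is a regular linear-quadratic regulator problem of polynomial size. Its Riccati solution lies between zero and an observability Gramian, so its norm is at most $2^{\mathrm{poly}(N)}$. By root separation, the Hamiltonian eigenvalues are at least $2^{-\mathrm{poly}(N)}$ from the imaginary axis. The stable spectral projector, the Riccati solution and $J_*$ can thus be approximated in polynomial time. ∎

**Corollary 3.2.** If $S$ is hierarchical, then $J_*$ is computable as in part 1 over all plants with rational data that satisfy A1–A4. If it is not, then part 2 holds for a fixed stable plant $G_{22}=H/(s+1)$.

*Proof.* In the first case the problem is the unconstrained one for the projected plant. It is either infeasible or solved by two Riccati equations [1]. Their solutions are bounded by the costs of rational stabilizing gains of polynomial length, so the same precision argument applies.

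Suppose next that $S$ is QI under every rational matrix $H$, and hence under every real one. Rank-one choices of $H$ show that $S\supseteq\operatorname{im}K\otimes\operatorname{im}K^T$ for each $K\in S$. In particular, $S$ is spanned by rank-one matrices. If $u_1v_1^T$ and $u_2v_2^T$ are two of them, then $u_1v_2^T\in S$. This is clear if the $u_i$ or the $v_i$ are parallel, and otherwise follows by taking $K$ to be their sum. Hence $S$ is hierarchical. This algebraic fact is familiar from the theory of inner ideals [12]. A nonhierarchical $S$ therefore fails QI under some rational $H$, and part 2 applies. ∎

We reduce from Subset Sum, which is NP-complete [13]. Let $\ell$ be the length of its instance, assumed large. Small parameters

$$\eta,\quad\theta,\quad\varepsilon,\quad 1/R,\quad\lambda$$

are chosen in this order. Each is at least $2^{-\mathrm{poly}(\ell)}$ and is sufficiently small relative to the earlier ones. The letter $C$ denotes a bound of size $2^{\mathrm{poly}(\ell)}$ that is independent of all five. In an estimate involving one of these parameters, $\Lambda$ denotes such a bound that may depend on the earlier ones. Both may change from line to line. Constants that depend only on $S$ and $G_{22}$ are called *fixed*.

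## IV. Geometry of a Non-Invariant Constraint

Assume from now on that $S$ is not QI under $G_{22}$. An $\mathcal H_2$ cost can weight $Q=h_{G_{22}}(K)$ only by multiplying it on the left and on the right. We must therefore find bases in which row and column weights isolate a nonlinear relation.

### A. A minimal violation

An *operating point* consists of a controller $K_0$ as in Definition 2.2 and a rational $\omega_0>0$ such that $j\omega_0$ is a pole of neither $K_0$ nor $G_{22}$. Put

$$G'=(I-G_{22}K_0)^{-1}G_{22},\qquad H=G'(j\omega_0).$$

Note that $G'$ is stable.

**Lemma 4.1.** There are an operating point, complex input and output bases, and an integer $d\ge2$ with the following properties. Let $V$ consist of the elements of $S_{\mathbb C}$ supported in the leading $d\times d$ block, and let $F$ be that block of $H$. Then $I\in V$ and $F\notin V$. Moreover,

$$K(I-FK_1)^{-1}FK\in V\tag{3}$$

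for all singular $K\in V$ and all $K_1\in V$ near zero.

*Proof.* Take an operating point at which $S_{\mathbb C}$ is not QI under $G_{22}(j\omega_0)$. Suppose it were QI under $H$. By (1) and analytic continuation, $h_{G_{22}(j\omega_0)}$ would map $S_{\mathbb C}$ into an affine space of the same dimension. The value and derivative at zero force that space to be $S_{\mathbb C}$. The quadratic term then gives a contradiction.

Now minimize, over all operating points, the rank $d$ of a matrix $K\in S_{\mathbb C}$ with $KHK\notin S_{\mathbb C}$. Rank one is impossible, since then $KHK$ is a multiple of $K$. Choose bases in which the minimizer is $\operatorname{diag}(I_d,0)$. This gives $I\in V$ and $F\notin V$.

In the original bases, every small Gaussian rational $K_1\in S_{\mathbb C}$ is the value at $j\omega_0$ of a small controller $(K_a+sK_b)/(s+1)^2$ with rational $K_a,K_b\in S$. Adding it to $K_0$ gives an operating point with matrix $(I-HK_1)^{-1}H$. Minimality and continuity now give (3). ∎

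All choices in this section can be made over the algebraic numbers. Their entries are fixed and can be computed to $k$ bits in time $\mathrm{poly}(k)$. Let $M$ be the image under $h_F$ of a small neighborhood of zero in $V$.

**Lemma 4.2.** One of the following holds.

- **(R)** $V=\mathbb CI\oplus V_0$, where $V_0$ consists of nilpotent matrices. Near zero, $M$ has the ruled parameterization
$$Q=k(I-kF)^{-1}+(I-kF)^{-1}X(I-kF)^{-1},\qquad X\in V_0.\tag{4}$$
- **(H)** $M$ is a hypersurface in $V\oplus\mathbb CF$, of the form $Q=K+(q(K)+O(|K|^3))F$ with $K\in V$. Here $q$ is a quadratic form that vanishes on singular matrices, and $q(I)=1$.

Put $L=V$ in case (R) and $L=V\oplus\mathbb CF$ in case (H). Then every element of $L$ has at most two distinct eigenvalues.

*Proof.* Let $q$ be the product of the distinct irreducible factors of $\det|_V$, normalized by $q(I)=1$. By (3), $q$ divides the nonzero quadratic map $K\mapsto KFK \bmod V$. Its degree is therefore one or two.

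Suppose the degree is one, and put $V_0=\ker q$. Then $\det(kI+X)=k^d$ for $X\in V_0$, so $X$ is nilpotent. The matrix in (3) is singular, so $V_0$ is QI under $(I-kF)^{-1}F$. Identity (1) with $K_1=kI$ gives (4).

Suppose the degree is two. Then $q$ has rank at least two. We use a classical argument of C. Segre; see [14]. By (1) and (3), at each point of $M$ the second derivative of $h=h_F$, modulo the tangent space, is $q$ times one nonzero vector. Let $\nu$ be an analytic family of functionals that annihilate the first and second derivatives of $h$. Then $\partial_v\nu$ annihilates the first derivatives. Hence there is a linear form $\mu$ with

$$\mu(v)\,q(a,b)=(\partial_v\nu)(\partial_a\partial_bh)=-\nu(\partial_v\partial_a\partial_bh).$$

The right side is symmetric in $a$ and $v$. Since $q$ has rank at least two, this forces $\mu=0$. The family of annihilators is thus closed under differentiation, and so it is constant. This proves $M\subset L$ and the stated expansion.

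Choose $a,b\in V$ with $q(a,\cdot)$ and $q(b,\cdot)$ independent. By the expansion and the submersion theorem, every pair in $L^2$ near $(a,b)$ lies in some tangent space of $M$. By (1), that space is $V$ multiplied on both sides by invertible matrices. The determinant on the span of the pair therefore vanishes identically or has at most two projective zeros. This condition is Zariski closed, so it holds for all pairs in $L^2$. Apply it to the pairs $(I,X)$. ∎

### B. Choice of a frame

Working *in the frame* $g$ means replacing each $d\times d$ matrix $X$ by $g^{-1}Xg$.

**Lemma 4.3.** At least one of the following holds.

- **(a)** $d=2$ and $\dim V=3$.
- **(b)** Case (H) holds, and in some constant frame $F\notin V+\mathfrak b$. Two diagonal entries $K_{11},K_{ii}$ are coordinates on $V\cap\mathfrak b$, and $q=K_{11}K_{ii}$ there.
- **(c)** There is a polynomial frame $g(\zeta)$ with polynomial inverse in which $V\cap\mathfrak b=\mathbb CI$ for small $\zeta\ne0$. No $V$-valued function $K(\zeta)$ that is regular at zero makes $F-K(\zeta)$ upper triangular in this frame.

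*Proof.* We first use a degeneration as in [15]. Borel's theorem states that a connected solvable algebraic group acting on a nonempty projective variety has a fixed point [16]. Hence the closure of the conjugation orbit of $L$ in the Grassmannian contains a space $L'$ fixed by the lower triangular group. This space contains $I$, and its elements have at most two eigenvalues.

If $L'\cap\mathfrak n\ne0$, invariance under diagonal conjugation puts some $E_{il}$ with $i<l$ in $L'$. Then $[E_{li},E_{il}]=E_{ll}-E_{ii}\in L'$. This forces $d=2$ and $L'=\mathbb C^{2\times2}$, which is (a).

Otherwise $L\cap\mathfrak n=0$ in some frame. The diagonal then determines an element of $L\cap\mathfrak b$. At most two diagonal entries are distinct as functionals on this space, so its dimension is at most two. If $\dim(V\cap\mathfrak b)=2$, then case (H) holds and $L\cap\mathfrak b=V\cap\mathfrak b$. This gives (b), since $q$ vanishes when either diagonal entry does.

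In the remaining case $V\cap\mathfrak b=\mathbb CI$ on a dense open set of complete flags. If $F\notin V+\mathfrak b$ at one of these flags, a constant frame gives (c). If not, fix a complement $V'$ of $\mathbb CI$ in $V$. For each such flag there is a unique $K\in V'$ for which $F-K$ preserves it. This defines a rational map from the flag variety to $V'$.

The flag variety is smooth, connected and projective. If the map had no pole, it would be constant. Then $F-K$ would preserve every flag and be scalar, contradicting $F\notin V$. So take a general point of its polar divisor, represented by a frame $g_0$. The frames $g_0U$ with $U$ unit lower triangular form an affine chart. A general line through $U=I$ gives (c). ∎

### C. Isolation of a monomial

A *position* is a pair $b=(i,l)$. Entries $Q_b$ are taken in the frame of Lemma 4.3.

**Lemma 4.4.** In cases (b) and (c) there are the following fixed objects:

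- numbers $\delta,\gamma>0$, and exponents $w_{il}=\alpha_i+\beta_l$ with $w_{il}\ge0.9$ for $i\ge l$;
- analytic coordinates $\xi_b$ on $M$, indexed by some of the positions, centered at zero and analytic in $|\zeta|\le2\delta$;
- positions $b_1,b_2,b_3$, which are distinct except that $b_2=b_1$ is allowed;
- integers $a\ge1$ and $m_2\ge0$, a value $m_3\le\infty$, and a rational function $c(\zeta)$ with $0\le\operatorname{ord}_0c<m_3$ and no zeros or poles in $0<|\zeta|\le2\delta$.

Write $\xi_b=\varepsilon^{w_b}\hat\xi_b$, $Q_b=\varepsilon^{w_b}\hat Q_b$ and $\hat\xi_i=\hat\xi_{b_i}$. Then:

1. If $|\hat\xi|\le\Lambda$, then up to errors $\Lambda\varepsilon^\gamma|\hat\xi|$,
$$\hat Q_{b_1}=\hat\xi_1,\qquad\hat Q_{b_2}=\zeta^{m_2}\hat\xi_2,\qquad\hat Q_{b_3}=c(\zeta)\,\hat\xi_1^{\,a}\hat\xi_2+\zeta^{m_3}\hat\xi_3 .\tag{5}$$
The last term is absent if $m_3=\infty$. If all other coordinates vanish, then all other entries of $\hat Q$ vanish up to the same error.
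2. If $Q\in M$, $|Q|\le\Lambda\varepsilon^{0.9}$, $|\hat Q|\le\Lambda$ and $|\zeta|\ge1/\Lambda$, then $|\hat\xi|\le\Lambda$.

*Proof.* **Step 1: depths.** Put $\mu_1=\mu_1'=0$. For $i\ge2$ choose $i-1<\mu_i<\mu_i'<i-0.99$, with these $2d-2$ numbers algebraic and linearly independent over $\mathbb Q$. In case (b), reset $\mu_i'=\mu_i$ for the distinguished index $i$.

The *depth* of $(i,l)$ is $D(i,l)=\mu_i-\mu_l'$. Positions below the diagonal have distinct depths, all at least $0.99$. We will take $w_b=1+\kappa D(b)$ with $0<\kappa\le1/0.99$. Then $w_b>1$ below the diagonal. We have $w_b=1$ at $(1,1)$, and also at $(i,i)$ in case (b). All other positions have $w_b<1$.

**Step 2: division.** Let $\mathcal O$ be the ring of rational functions of $\zeta$ that are regular at zero. A *section* is a $V$-valued matrix over $\mathcal O$. For a position $b$ below the diagonal, consider the sections that vanish at all deeper positions. Their $b$-entries form an ideal $\zeta^{m(b)}\mathcal O$, where $m(b)=\infty$ for the zero ideal. If $m(b)<\infty$, call $b$ a *pivot* and fix such a section $X_b$ with entry $\zeta^{m(b)}$. In case (R), subtract a multiple of $I$ so that $X_b$ lies in $V_0$.

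In case (c), the upper triangular sections have the basis $X_{(1,1)}=I$. In case (b), take the basis $X_{(1,1)},X_{(i,i)}$ dual to the two diagonal entries. Put $m(b)=0$ at these positions. All the $X_b$ together form a basis of the sections, and hence a basis of $V$ for each small $\zeta$.

Starting at the deepest position, we can subtract pivot sections from any matrix over $\mathcal O$ until it is *reduced*. This means that it is upper triangular, or that its deepest nonzero entry has order less than $m(x)$, where $x$ is the position of that entry. In the second case $x$ is its *leading position*. By Lemma 4.3, the reduction $\tilde F$ of $F$ has a leading position. Below we always put $m_i=m(b_i)$.

**Step 3: part 1 in case (H).** Write

$$Q=K+\varphi\tilde F,\qquad K=\sum_b\xi_bX_b,\qquad\varphi=q(K)+O(|K|^3).$$

Let $b_3$ be the leading position of $\tilde F$, let $c$ be its entry there, and take $\kappa=1/D(b_3)$. Thus $w_{b_3}=2$. Put $a=1$ and $b_1=(1,1)$. Put $b_2=(i,i)$ in case (b) and $b_2=b_1$ in case (c).

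The pivot coordinates have exponents greater than one, so $\varphi/\varepsilon^2=\hat\xi_1\hat\xi_2$ up to the allowed error. The term $\varphi\tilde F$ is zero at positions deeper than $b_3$ and negligible at shallower ones. Likewise, $\xi_bX_b$ is zero or negligible except at $b$. This proves part 1.

**Step 4: part 1 in case (R).** Put $b_1=(1,1)$ and $\xi_{b_1}=k$. Then (4) has the form

$$Q=\sum_b\xi_bY_b(k),\qquad Y_b(k)=X_b+\sum_{a\ge1}k^aY_{b,a}.$$

For $a=1,\dots,2d$ in turn, subtract from each $Y_b$ an $\mathcal O$-combination of the $k^aY_{b'}$, with $b'$ a pivot, so that $Y_{b,a}$ becomes reduced. Each step is an analytic change of the pivot coordinates that preserves the displayed form. At the end $Y_{b_1,1}=\tilde F$.

Let $\kappa$ be the largest number such that

$$\kappa\,\bigl(D(x)-D(b)\bigr)\le a\tag{6}$$

whenever $a\le2d$ and $Y_{b,a}$ has leading position $x$. The coefficient $\tilde F$ shows that $0<\kappa\le1/0.99$. Call the pair $(x,b)$ *critical* if equality holds in (6) for some such coefficient.

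Inequality (6) says that $w_b+a\ge w_x$. For $a>2d$ this holds strictly at every position. So after rescaling, only two kinds of terms are not negligible: the linear term $\zeta^{m(b)}\hat\xi_b$ at $b$, and a multiple of $\hat\xi_1^{\,a}\hat\xi_b$ at $x$ for each critical pair $(x,b)$.

Distinct critical pairs are disjoint. Indeed, two that shared a position would give a rational affine dependence among the depths of three distinct positions. By Step 1, three distinct vectors in $\{0,1\}^{2d-2}$ would then be collinear, which is impossible.

Choose a critical pair $(b_3,b_2)$, with $b_2=b_1$ if possible. Let $a$ be its power and $c$ its leading entry. Disjointness gives (5). Every other critical term contains a coordinate different from $\xi_{b_1},\xi_{b_2},\xi_{b_3}$. This proves part 1.

**Step 5: part 2.** The nonlinear terms are $O(\Lambda\varepsilon^{1.8})$. At the pivots, the linear terms form a triangular system with diagonal entries $\zeta^{m(b)}$. So the pivot coordinates are $O(\Lambda\varepsilon^{1+\gamma})$ for a fixed $\gamma>0$. The diagonal entries of $Q$ then show that the remaining coordinates are $O(\Lambda\varepsilon)$.

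Now regard $k=O(\Lambda\varepsilon)$ in case (R), or $\varphi=O(\Lambda\varepsilon^2)$ in case (H), as known. The rescaled pivot entries are affine in the rescaled pivot coordinates, with coefficients bounded by $\Lambda$. Up to $O(\Lambda\varepsilon^\gamma)$, their matrix is triangular with diagonal $\zeta^{m(b)}$, because a critical pair has $D(x)>D(b)$. Inverting this matrix proves the claim. ∎

## V. Hardness of Scalar Relations

We next show that the relation in (5) can encode Subset Sum. Fix $e\ge1$ and $1\le m\le\infty$. Given a polynomial $p(z)$, call a triple of analytic functions on a disc *feasible* if

$$f_3=f_1^{\,e}f_2+p^mv\tag{7}$$

for some analytic $v$. The last term is absent if $m=\infty$.

**Lemma 5.1.** From a Subset Sum instance one can compute $1\le\tau_0\le2^{\mathrm{poly}(\ell)}$ with the following property. For any prescribed $C$, one can construct a radius $r\in[1/2,1-2^{-\ell}]$, a polynomial $p$, and rational weights $W_i$ and targets $t_i$, $i=1,2,3$, such that:

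1. Their degrees are polynomial in $\ell$, and their coefficients are computable to $k$ bits in time $\mathrm{poly}(\ell,k)$. On $|z|\le1$, the functions $W_i$, $1/W_i$ and $z^et_i$ are analytic and bounded by $2^{\mathrm{poly}(\ell)}$, and $|p|\le2$. On $1/2\le|z|\le1$ we have $|p|\ge2^{-O(\ell)}$.
2. If the instance is solvable, some feasible triple on $|z|\le1$ has $\max_i|W_i(f_i-t_i)|\le\tau_0$ on $|z|=1$. Its functions $f_i,v$ are bounded by $2^{\mathrm{poly}(\ell)}$. If $e\ge2$, then $f_2=t_2=1$.
3. If some feasible triple on $|z|\le r$ has $\max_i|W_i(f_i-t_i)|\le C$ on $|z|=r$, then the instance is solvable. For $e=1$, feasibility may be replaced by the condition that $|f_1f_2|\le\theta$ at every zero of $f_3$ in the disc.

*Proof.* See Appendix. ∎

## VI. Construction of Hard Instances

### A. A complex constant plant

Use the half-plane variable $\sigma$, and put

$$z=\frac{1-\sigma}{1+\sigma},\qquad\rho=\frac{1+z}2=\frac1{1+\sigma}.$$

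**Cases (b) and (c).** Apply Lemma 5.1 with $m=m_3-\operatorname{ord}_0c$. If $b_2\ne b_1$, take $e=a$. If $b_2=b_1$, take $e=a+1$, set $f_2=1$, and omit the index $2$ below. Put $\zeta=\delta p(z)$, and relate coordinates to feasible triples by

$$\hat\xi_1=\rho f_1,\qquad\hat\xi_2=\rho f_2,\qquad\zeta^{m_3}\hat\xi_3=c(\zeta)\rho^{a+1}p^mv.\tag{8}$$

The last relation is used only for finite $m$, and then $\zeta^{m_3}/(c(\zeta)p^m)$ is analytic and free of zeros. Up to its error, (5) becomes $\hat Q_{b_i}=\pi_if_i$, where

$$\pi_1=\rho,\qquad\pi_2=\zeta^{m_2}\rho,\qquad\pi_3=c(\zeta)\rho^{a+1}.$$

**Case (a).** The traceless part of $V$ is two-dimensional, so it contains a matrix with distinct eigenvalues. In a constant frame that diagonalizes it, $V$ contains all diagonal matrices. Thus $V$ is the kernel of a functional $\nu(K)=\nu_{12}K_{12}+\nu_{21}K_{21}$. Normalize $\nu(F)=1$, and exchange the indices if necessary so that $\nu_{21}\ne0$.

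Extend $\nu$ to a functional that annihilates $S_{\mathbb C}$. Every $Q=h_H(K)$ with $K\in S_{\mathbb C}$ satisfies the polynomial identity $\nu(Q\operatorname{adj}(I+HQ))=0$. For $Q$ supported in the leading block, this identity reads

$$\nu_{12}Q_{12}+\nu_{21}Q_{21}=Q_{11}Q_{22}-Q_{12}Q_{21}.\tag{9}$$

Here we take $e=1$, $m=\infty$, and the positions $(1,1),(2,2),(2,1)$ as $b_1,b_2,b_3$. Put $\pi_1=\pi_2=\rho$ and $\pi_3=\rho^2/\nu_{21}$. The exponents are $w_{11}=w_{22}=-1$, $w_{21}=-2$ and $w_{12}=0$, which again have the form $\alpha_i+\beta_l$.

**The weights.** In all cases, give the rows and columns outside the leading block a sufficiently large fixed exponent. Let $\hat T$ have entries $\pi_it_i$ at the $b_i$ and zeros elsewhere.

Three edges cannot form a cycle in a bipartite graph. We can therefore choose row factors $U_i$ and column factors $U_l'$, each a product of the weights $W_1,W_2,W_3$ and their inverses, whose products at $b_1,b_2,b_3$ are $W_1,W_2,W_3$. Define

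$$\mathcal R(Q)=z^e\left[U_iU_l'\,(\hat Q_{il}-\hat T_{il})\right]_{i,l}=T_0+W_LQW_R .$$

The frame, the bases and the powers of $\varepsilon$ are absorbed in $W_L$ and $W_R$. These are stable and proper in $\sigma$, while $T_0$ is stable and strictly proper.

**Lemma 6.1.** There is a fixed multiple $\tau_1$ of $\tau_0$ with the following properties.

1. If the instance is solvable, there is a rational $S_{\mathbb C}$-valued $K_*$ such that $Q_*=h_H(K_*)$ is stable, $|Q_*|\le2^{\mathrm{poly}(\ell)}|\rho|$ for $\operatorname{Re}\sigma\ge0$, and $\|\mathcal R(Q_*)\|_{\mathcal H_2}\le\tau_1$.
2. Let $K$ be rational and $S_{\mathbb C}$-valued. Suppose that $Q=h_H(K)$ is analytic on $\mathcal D=\{|z|\le(R-1)/(R+1)\}$ and satisfies $|\mathcal R(Q)|\le2^{\ell+4}\tau_1/\sqrt{\operatorname{Re}\sigma}$ there. Then the instance is solvable.

*Proof.* 1. Take the triple from Lemma 5.1. In cases (b) and (c), use (8) and set the other coordinates to zero. Lemma 4.4 gives an $M$-valued function $Q$ with $|\mathcal R(Q)|\le(O(\tau_0)+\Lambda\varepsilon^\gamma)|\rho|$ on the unit circle. The $V$-valued function $h_{-F}(Q)/\rho$ is analytic near the closed disc. Replacing it by a Taylor polynomial of high degree gives $K_*/\rho$.

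In case (a), set $\hat Q_{b_i}=\pi_if_i$ and let all other entries vanish. Then (9) holds. Hence $K_*=Q(I+HQ)^{-1}$ is a strictly proper $V$-valued rational function.

2. Let $\Omega$ be the circle $|z|=r$ together with the real segment from $-r$ to the point where $\sigma=R$. On $\Omega$ the hypothesis gives $|\hat Q|\le\Lambda$. On the circle it also gives

$$|W_i(\hat Q_{b_i}/\pi_i-t_i)|\le C,\tag{10}$$

because $|\pi_i|$ and $\operatorname{Re}\sigma$ are at least $2^{-O(\ell)}$ there. This $C$ is $2^{O(\ell)}\tau_0$, so it can be prescribed before Lemma 5.1 is applied.

Consider cases (b) and (c). We first show that $Q$ stays near zero. By the choice of $R$, we have $|Q|\le\varepsilon$ at $\sigma=R$. Suppose that $|Q|\le\varepsilon^{1/2}$ at a point of $\Omega$. Then $K=Q+O(\varepsilon)$ there, so every entry of $K$ outside $\mathfrak n$ is $O(\Lambda\varepsilon^{0.9})$.

For $\zeta\neq0$ and $\delta$ small, we have $S_{\mathbb C}\cap\mathfrak n=0$ in our frame. These entries therefore determine $K$, with an amplification at most polynomial in $1/|\zeta|$. Thus $|Q|\le\Lambda\varepsilon^{0.9}<\varepsilon^{1/2}$. Continuity extends this bound to all of $\Omega$, and the maximum principle extends it to $|z|\le r$.

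Since $K=Q(I+HQ)^{-1}=(I+QH)^{-1}Q$, its rows and columns outside the block are as small as those of $Q$. A fixed linear projection of $K$ onto $V$ therefore changes $\hat Q$ on the block by only $O(\Lambda\varepsilon)$. So we may assume that $Q$ takes values in $M$. Its coordinates are analytic on $|z|\le r$, and (8) defines a feasible triple. On the circle, part 2 of Lemma 4.4 bounds $\hat\xi$, so part 1 applies. Together with (10), this gives the hypothesis of part 3 of Lemma 5.1.

In case (a), put $f_i=\hat Q_{b_i}/\pi_i$. The maximum principle gives $|\hat Q|\le\Lambda$ on $|z|\le r$. The large exponents outside the block make (9) valid there up to an error of at most one. At a zero of $f_3$ we have $Q_{21}=0$, and so $|f_1f_2|\le\Lambda\varepsilon^2\le\theta$. Part 3 of Lemma 5.1 applies again. ∎

### B. The given real plant

*Proof of part 2 of Theorem 3.1.* We place the construction in a narrow band around $\omega_0$. Put

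$$\sigma=\frac{s-j\omega_0}{\lambda},\qquad\chi=\frac1{1+\sigma/R}.$$

The matrices $E_u=(I-K_0G_{22})^{-1}$, $E_y=(I-G_{22}K_0)^{-1}$ and $Q_0=h_{G_{22}}(K_0)$ are stable. For $Q=h_{G_{22}}(K)$ and $Q'=h_{G'}(K-K_0)$, identity (1) gives $Q-Q_0=E_uQ'E_y$.

Write $X^\#(s)=\overline{X(\bar s)}$. Define $U_L=\chi W_LE_u(j\omega_0)^{-1}$, $U_R=\chi E_y(j\omega_0)^{-1}W_R$, and

$$Z(Q)=\begin{bmatrix}\chi^2T_0&0\\0&(\chi^2T_0)^\#\end{bmatrix}+\begin{bmatrix}U_L\\U_L^\#\end{bmatrix}(Q-Q_0)\begin{bmatrix}U_R&U_R^\#\end{bmatrix}.$$

Multiply on the left by the unitary matrix $2^{-1/2}\begin{bmatrix}I&I\\-jI&jI\end{bmatrix}$, and on the right by the adjoint of the matrix of the same form. The result is $Z_{11}+Z_{12}QZ_{21}$, with real, stable and strictly proper $Z_{il}$.

Let $(A_0,B_0,C_0)$ be a minimal realization of $G_{22}$. Our instance has disturbances $w_1,w_2,w_3$ and equations

$$\dot x=A_0x+B_0u+\lambda w_3,\qquad y=C_0x+Z_{21}w_1+\lambda w_2.$$

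Its performance output is $(Z_{11}w_1+Z_{12}u,\ \lambda u,\ \lambda x)$. It satisfies A1–A4 and has the prescribed $(2,2)$ block. Put $\tau=2\tau_1\sqrt\lambda$.

**Solvable instances.** Let $K_+(s)=K_*(\sigma)$ and $K=K_0+K_++K_+^\#\in\mathcal S$. Work on the quadrant $\operatorname{Re}s\ge0$, $\operatorname{Im}s\ge0$. There $K_+^\#$ is analytic and is $O(\Lambda\lambda/(1+|s|))$, since $|K_*|\le2|Q_*|$ for large $|\sigma|$. The same bound holds for $U_L^\#$, $U_R^\#$ and $(\chi^2T_0)^\#$. Also

$$(I-G'K_+^\#)^{-1}G'=H+\Delta,\qquad|\Delta|\le\Lambda\lambda|1+\sigma|,$$

so $|\Delta Q_*|\le\Lambda\lambda$. Applying (1) with $K_1=K_+^\#$, and then (2), gives

$$Q'=Q_*+O\!\left(\Lambda\lambda\Bigl(|\rho|+\frac1{1+|s|}\Bigr)\right).\tag{11}$$

By conjugate symmetry, $Q'$ is stable. Thus $K_++K_+^\#$ stabilizes the stable system $G'$, and $K$ stabilizes $G$.

The matrices $E_u,E_y$ differ from their values at $j\omega_0$ by $O(\lambda|\sigma|)$. On the positive imaginary axis, $Z(Q)$ therefore equals $\operatorname{diag}(\chi^2\mathcal R(Q_*),0)$ up to the error in (11). The negative axis contributes equally. Every other closed-loop block has a factor $\lambda$ and is affine in $Q'$ with stable coefficients, so its norm is $O(\Lambda\lambda)$. The total cost is at most

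$$\sqrt{2\lambda}\,\tau_1+\Lambda\lambda\le0.8\,\tau .$$

**Controllers of small cost.** Suppose that a stabilizing $K\in\mathcal S$ has cost at most $1.1\cdot2^\ell\tau$. The first block of $Z(Q)$ is $\chi^2\mathcal R(Q'')$, where

$$Q''=E_u(j\omega_0)^{-1}(Q-Q_0)E_y(j\omega_0)^{-1}$$

is stable. Any $X\in\mathcal H_2$ satisfies $|X(\sigma)|\le\|X\|_{\mathcal H_2}/\sqrt{2\operatorname{Re}\sigma}$. On $\mathcal D$ we have $|\sigma|\le R$ and $|\chi|\ge1/2$. Hence

$$|\mathcal R(Q'')|\le2^{\ell+3}\tau_1/\sqrt{\operatorname{Re}\sigma}\quad\text{on }\mathcal D .$$

Inverting the weights on the boundary of $\mathcal D$ and using the maximum principle gives $|Q''|\le\Lambda$. On $\mathcal D$, the matrices $E_u,E_y,G'$ are constant up to $O(\Lambda\lambda)$. By (2), the function

$$h_H(K-K_0)=Q'\bigl(I+(G'-H)Q'\bigr)^{-1}$$

is therefore analytic on $\mathcal D$ and equals $Q''+O(\Lambda\lambda)$. Lemma 6.1 shows that the Subset Sum instance is solvable.

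**Rounding.** The $Z_{il}$ have polynomial degree and coefficients of size at most $2^{\mathrm{poly}(\ell)}$. By construction, their poles are at least $2^{-\mathrm{poly}(\ell)}$ from the imaginary axis. Rounding the coefficients to polynomially many bits thus preserves stability and changes the $Z_{il}$ by at most $\lambda^4$ in both the $\mathcal H_2$ and $\mathcal H_\infty$ norms.

The closed loop contains the block $\lambda^2Q$. So any controller of cost at most one, before or after rounding, has $\|Q\|_{\mathcal H_2}\le\lambda^{-2}$. Its cost changes by $O(\Lambda\lambda^2)$.

We have constructed in polynomial time an instance with $J_*\le\tau$ if the Subset Sum instance is solvable, and $J_*\ge2^\ell\tau$ otherwise. Since $N\le\mathrm{poly}(\ell)$, the theorem follows. ∎

## VII. Consensus Network Example

Let $G_{22}=(sI+\mathcal L)^{-1}$, where $\mathcal L$ is a symmetric graph Laplacian with rational entries. Let $P_u=P_y=P$ be a clustering projection with unit weights, so that $PP^T=I$. The hierarchical design of [1] is tractable for every $\mathcal L$.

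Now add one common local loop at all nodes:

$$K(s)=k(s)I+P^T\tilde K(s)P.$$

The controller $-I/(s+1)$ has this form and stabilizes the network. The corresponding subspace $S$ is an algebra containing $I$. It is therefore QI under $G_{22}$ exactly when $G_{22}\in\mathcal S$, that is, when

$$\mathcal L=aI+P^T\tilde{\mathcal L}P$$

for some $a$ and $\tilde{\mathcal L}$. For every other Laplacian, Theorem 3.1 shows that this one additional scalar filter makes the optimal cost NP-hard to approximate over general weights. The same holds for $K=k(s)I$ alone on any graph with an edge, including the graph with two nodes.

## VIII. Conclusion

For constant subspace constraints and linear time-invariant controllers, with the rationality and stabilizability assumptions of Definition 2.2, QI decides the complexity of $\mathcal H_2$ design plant by plant. Unless P = NP, no efficient relaxation or reparameterization can guarantee even a polynomial approximation ratio over all weights once QI fails. Under the same hypothesis, input and output projections are the only such constraints that can be designed efficiently for all plants. The proof does not address polynomially bounded data, delay constraints, or nonlinear and time-varying controllers.

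## Appendix

### Proof of Lemma 5.1

Let the instance consist of positive integers $s_1,\dots,s_n$ and a target $s_0$. Part 1 is immediate from the formulas below, apart from one spectral factor that is computed by root finding.

**Case $e=1$.** We use the fact that choosing a polynomial factor by the sum of its roots is a knapsack problem, which is exploited algorithmically in [17].

Take an integer $D>\sum_{i\ge0}s_i$. Let $c_1,\dots,c_{2n}$ be the distinct integers $4^iD$ and $4^iD+s_i$, and put $c_0=s_0+D\sum_{i=1}^n4^i$. The instance is solvable exactly when $n$ of these integers sum to $c_0$. Put $z_i=\eta c_i$, $p=\prod_{i=1}^{2n}(z-z_i)$, $r=1/2$, and

$$(t_1,t_2,t_3)=(z^n-\eta c_0z^{n-1},\ z^n,\ p),\qquad(W_1,W_2,W_3)=(\eta^{-2},\eta^{-1},\theta^{-1}).$$

Given a solution, let $f_1$ be the product of its factors $z-z_i$, and put $f_2=p/f_1$ and $v=0$. This proves part 2 with $\tau_0=\prod_{i\ge1}(1+c_i)$.

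For part 3, Rouché's theorem shows that $f_1$ and $f_2$ each have $n$ zeros in $|z|<1/2$. The zeros of $f_1$ sum to

$$-\frac1{2\pi j}\oint\log(f_1/z^n)\,dz=\eta c_0+O(C\eta^2).\tag{12}$$

Each $z_i$ is within $\eta^2$ of a point where $|f_1f_2|\le C\theta$. For a feasible triple, $z_i$ itself is such a point. Under the alternative hypothesis, Rouché's theorem supplies a zero of $f_3$ within that distance.

Let $\tilde p$ be the monic polynomial with the $2n$ zeros of $f_1f_2$. The minimum modulus principle gives $|f_1f_2/\tilde p|\ge4^{-n-1}$ in the disc. For small $\theta$, each $z_i$ is therefore within $2\eta^2$ of a zero of $\tilde p$. The $z_i$ are $\eta$-separated, so this matches them bijectively with those zeros. By (12), the $n$ integers matched with $f_1$ sum to $c_0+O(C\eta)$, and hence to $c_0$.

**Preparation for $e\ge2$.** Put $\varpi=\exp(2\pi j/e)$. For $e$-th roots of unity $x_0,x_i,x_i'$, consider the linear form

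$$e\Bigl(\sum_{i=1}^ns_i(x_i-x_0)-(\varpi-1)s_0x_0\Bigr)+\sum_{i=1}^nD^i\bigl(x_i+x_i'-(1+\varpi)x_0\bigr),$$

where $D$ is now a large fixed multiple of $\sum_{i\ge0}s_i$. We may rotate so that $x_0=1$. Each bracket in the second sum is zero or is bounded below in modulus by a fixed constant. It is zero exactly when $\{x_i,x_i'\}=\{1,\varpi\}$.

If some such bracket is nonzero, the one with the largest $i$ makes the modulus of the form at least one. Otherwise the form equals $e(\varpi-1)(\sum_{x_i=\varpi}s_i-s_0)$. Drop any zero coefficient and rename the form as $\sum_{i=1}^nc_ix_i$, with $|c_i|\ge1$. It vanishes at some choice of roots of unity if the instance is solvable. Otherwise its modulus is always at least one.

In both remaining cases take $t_1=0$, $t_2=1$ and $W_2=\theta^{-1}$.

**Case $e\ge2$, $m<\infty$.** Put $z_i=i\eta$, $p=\prod(z-z_i)$ and $r=1/2$. Define

$$R_i=\frac{c_i}{\eta(z-z_i)}+\frac1{(z-z_i)^m},\qquad t=p^m\sum_iR_i,$$

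omitting the second term of $R_i$ when $m=1$. Take $t_3=t^e$, $W_1=1$ and $W_3=\theta^{-1}$.

Suppose that $\sum c_ix_i=0$, and put $f_1=p^m\sum x_iR_i$. Then

$$\sum_i\frac{c_ix_i}{\eta(z-z_i)}=\sum_i\frac{i\,c_ix_i}{z(z-z_i)},$$

so $|f_1|=O(n\sum|c_i|)$ on the unit circle. Also $f_1\equiv x_it$ modulo $(z-z_i)^m$. Hence $p^m$ divides $t^e-f_1^e$, and $(f_1,1,t^e)$ is feasible. This proves part 2.

For part 3, we have $|f_1|\le C$ and $|f_1^e+p^mv-t^e|\le C\theta$ on $|z|\le1/2$. By Cauchy's estimates, the first $m$ Taylor coefficients of $f_1^e-t^e$ at $z_i$ are $O(C\theta)$. Moreover $|t(z_i)|\ge1/\Lambda$. Solving successively for the coefficients gives a root of unity $x_i$ such that the first $m$ coefficients of $f_1-x_it$ are $O(\Lambda\theta)$. The residue theorem yields

$$\frac1{2\pi j}\oint_{|z|=1/2}\frac{f_1}{p^m}\,dz=\frac1\eta\sum_ic_ix_i+O(\Lambda\theta).$$

The left side is at most $C$ in modulus. Hence $|\sum c_ix_i|<1$, and the instance is solvable.

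**Case $e\ge2$, $m=\infty$.** Put $p=1$ and $\beta=1/(64n^2)$. The points $z_i=(n+ji)/(n-ji)$ lie on the unit circle and are at least $1/n$ apart. Define

$$\phi_i(z)=1-\beta+\beta\,\frac{(1+\beta)z_i+z}{(1+\beta)z_i-z}.$$

Then $\phi_i(0)=1$, and on the closed disc $|\phi_i|\le3$ and $|\phi_i'|\le4/\beta$.

Suppose that $1-\beta\le|z|\le1$ and $|z-z_i|\ge1/(2n)$. The fraction then has real part at most $16\beta n^2$ and modulus at most $5n$. It follows that

$$|\phi_i|^2\le1-2\beta+58\beta^2n^2\le1-\beta.$$

Take $\eta=(1-\beta)^{k/2}$ with an even integer $k=\mathrm{poly}(\ell)$. At each point of the annulus $1-\beta\le|z|\le1$, at most one of the numbers $|\phi_i|^k$ exceeds $\eta$.

Put $\psi=\max(\eta,|\phi_1|^k,\dots,|\phi_n|^k)$. Let $\Psi$ be the rational outer function with $|\Psi|^2=\eta^2+\sum|\phi_i|^{2k}$ on the unit circle. There $\psi\le|\Psi|\le\sqrt{n+1}\,\psi$. The function $\log\psi$ is Lipschitz on the disc with constant $8k/\beta$. Poisson's formula therefore gives $r\ge1-\beta$, with $1-r=1/\mathrm{poly}(\ell)$, such that $|\Psi|=O(\sqrt n\,\psi)$ on $|z|=r$. Take

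$$t_3=z^{-e}\sum_i(c_i\phi_i^k)^e,\qquad W_1=3^{-k},\qquad W_3=\frac1{\eta\Psi^{e-1}}.$$

If $\sum c_ix_i=0$, then $f_1=z^{-1}\sum c_ix_i\phi_i^k$ is analytic. Every mixed term in the expansion of $(zf_1)^e$ contains a factor $\phi_i^k$ of modulus at most $\eta$. Thus $|f_1^e-t_3|\le(\sum|c_i|)^e\eta\psi^{e-1}$ on the unit circle. This proves part 2 with $\tau_0=(\sum|c_i|)^e$.

For part 3, put $f=zf_1$. For small $\theta$, the hypothesis gives

$$\Bigl|f^e-\sum_i(c_i\phi_i^k)^e\Bigr|\le C\eta\psi^{e-1}\qquad\text{on }|z|=r.$$

Let $\Gamma_i$ be the part of this circle on which $|\phi_i|^k>\sqrt\eta$. These sets are disjoint. Each is an arc or is empty, because $\phi_i$ is a Möbius map.

On $\Gamma_i$ we have $(f/(c_i\phi_i^k))^e=1+O(C\eta/\psi)$, and $C\eta/\psi\le C\sqrt\eta$ is small. By connectedness, a single root of unity $x_i$ satisfies $|f-x_ic_i\phi_i^k|\le C\eta$ on the whole arc. Choose $x_i$ arbitrarily if the arc is empty. Off the arcs, $f$ and all the $c_i\phi_i^k$ are $O(C\sqrt\eta)$. Hence

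$$\Bigl|f-\sum_ic_ix_i\phi_i^k\Bigr|\le C\sqrt\eta$$

on the circle, and also at its center. Since $f(0)=0$ and $\phi_i(0)=1$, we obtain $|\sum c_ix_i|<1$. The instance is therefore solvable. ∎
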